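\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}\newcommand{\Oc}{\mathcal O}
\newcommand{\Pc}{\mathcal P}\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}\newcommand{\Xc}{\mathcal X}
\newcommand{\Bsf}{\mathsf B}\newcommand{\Dsf}{\mathsf D}
\newcommand{\Hsf}{\mathsf H}\newcommand{\Ksf}{\mathsf K}
\newcommand{\Lsf}{\mathsf L}\newcommand{\Msf}{\mathsf M}
\newcommand{\Nsf}{\mathsf N}\newcommand{\Rsf}{\mathsf R}
\newcommand{\Ssf}{\mathsf S}\newcommand{\rsf}{\mathsf r}
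\newcommand{\Rv}{\mathbf R}\newcommand{\sv}{\mathbf s}
\newcommand{\xv}{\mathbf x}\newcommand{\yv}{\mathbf y}
\newcommand{\zv}{\mathbf z}\newcommand{\Tm}{\mathbf T}
\newcommand{\Vm}{\mathbf V}
\newcommand{\Mr}{\Msf^{\mathrm{relay}}}\newcommand{\Mu}{\Msf^{\mathrm{user}}}
\newcommand{\Rsr}{\Rsf^{\mathsf s\to\mathsf r}}
\newcommand{\Rru}{\Rsf^{\mathsf r\to\mathsf u}}

\begin{document}

\title{On Lifted Relay Networks with Arbitrarily Small Caches at Relays or Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches at the relays or users of a combination network create a coded caching gain. In the known schemes, a gain proportional to the number of users per relay needs caches that hold a constant fraction of the library. This paper shows that the requirement disappears if the wiring may be designed. We consider \emph{lifts}, which are formed by taking copies of a network and permuting the links among the copies, so that all degrees are preserved. For every connected acyclic single-server relay network, we determine exactly which link loads can be approached on its lifts when the caches hold a vanishing fraction of the library and there are at least as many files as users. The region is described by an explicit linear program. The converse holds for arbitrary codes. The matching scheme is linear, has uncoded placement, and needs caches only at the users or only at the last-hop relays. For a fixed base network and accuracy, the lift and the file size are polynomial in the inverse cache fraction. In two-hop networks with $\rsf\ge2$ relays per user and $\Ksf_1\ge2$ users per relay, the least server-to-relay load over all topologies is $\Ksf_1/\rsf$ without caches, but it tends to $1/(\rsf-1)$ as the cache fraction decreases to zero. Thus, on a suitably chosen large topology, arbitrarily small caches give a coded caching gain arbitrarily close to $(1-1/\rsf)\Ksf_1$, and this threshold is sharp.
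\end{abstract}

\section{Introduction}

\subsection{Shared Link Networks}
In the model of Maddah-Ali and Niesen (MAN)~\cite{MAN}, a server with $\Nsf$ files reaches $\Ksf$ users over one broadcast link. Each user stores $\Msf$ files' worth of data before the demands are known. Coded delivery then divides the load by $1+\Ksf\Msf/\Nsf$ when this number is an integer. Nearly the same load is obtained when the users fill their caches independently at random~\cite{dMAN}, and the optimal load is known within a factor close to $2$~\cite{YMA}. For many users and small caches it is of order $\Nsf/\Msf$. In particular, a transmission can serve a constant fraction of the users only if each of them stores a constant fraction of the library.

\subsection{Combination Networks}
In a combination network the server feeds $\Hsf$ relays, and there is one user for every set of $\rsf$ relays~\cite{Ji}. Each relay has $\Ksf_1=\binom{\Hsf-1}{\rsf-1}$ users. Zewail and Yener~\cite{ZY} run one MAN scheme per relay, which gives the gain $1+\Ksf_1\Msf/\Nsf$ over routing. Interference elimination~\cite{WanIE} and asymmetric placement~\cite{WanITA} improve on this for some parameters.

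Our starting point is the work of Wan, Tuninetti, Piantanida and Ji~\cite{source}. They observed that the cache of one relay can help a user to decode a multicast message arriving through another relay. They fix a target gain $g$, which the cut-set bound limits to $g\le\Ksf_1$, and compute relay and user memories that attain it. The price is a larger load on the second hop. Their work leads to two questions. How much memory does a given gain really require? How much second-hop load must be paid for it?

\subsection{Beyond Combination Networks}
The combination topology was adopted because general relay networks are hard to analyze. General networks were studied through linear network coding in~\cite{multiserver} and through the separation of caching and delivery in~\cite{NMA}. Two-hop networks with arbitrary or random user association were treated in~\cite{Mital,Bayat}. Mital, G\"und\"uz and Ling~\cite{Mital} also identified the best and worst topologies for their scheme.

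For a two-hop network with $\Ksf_1$ users per relay, the scheme of~\cite{ZY} applies whatever the wiring is, and its gain tends to one as $\Msf/\Nsf\to0$. We know of no published scheme, on any family of two-hop networks with fixed degrees, whose gain stays bounded away from one in this limit.

\subsection{Contributions}
We keep the local structure of a given network and optimize its global wiring, as is done with protographs for LDPC codes~\cite{Thorpe}. The results are the following.
\begin{enumerate}
\item For every connected acyclic base network, with any number of hops, we find the exact region of loads that can be approached on its lifts with vanishing cache fractions and $\Nsf\ge\Ksf$ (Theorems~\ref{thm:ach} and~\ref{thm:region}). It is the routing region of the infinite tree that covers the network.
\item For regular two-hop networks with a free choice of topology, we answer both questions above in the small-memory limit (Theorem~\ref{thm:twohop}). Every gain below $(1-1/\rsf)\Ksf_1$ is attained with arbitrarily small caches, and no larger gain is. The tradeoff between the two hops is a line segment. At all other memory sizes we obtain the best server load within a factor $\rsf/(\rsf-1)$.
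\item The same loads are achieved on suitable lifts when the users cache at random, with no knowledge of the topology (Theorem~\ref{thm:dec}).
\end{enumerate}
These are statements about designed, large networks. They do not lower the load of a fixed combination network.

Several ingredients come from earlier work. Cancellation by relay caches is the idea of~\cite{source}. Local zero-forcing was combined with receiver caches on Wyner's line network in~\cite{Wyner}. The fact that one symbol per vertex of a tree can produce an arbitrary symbol on every edge underlies an example of Ornstein and Weiss~\cite{OW}. Our topology combines Margulis's girth construction~\cite{Margulis} with a smaller variant of the binary covers of~\cite{AGS,Ostrovskii}. Indexing packets by grid points and caching them by a threshold rule is in the spirit of~\cite{AMS,STD}. The main new step is a user-dependent matching of packets to time slots, which confines the interference of every packet to a tree (Lemma~\ref{lem:cluster}).

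\section{System Model and Related Results}
\label{sec:model}
Section~\ref{sub:notation} fixes notation. Sections~\ref{sub:model} and~\ref{sub:lifts} define the networks and their lifts. Section~\ref{sub:cut} recalls the facts on cuts and flows that we need.

\subsection{Notation Convention}
\label{sub:notation}
Sets and graphs are written in calligraphic letters, vectors and matrices in bold, and system parameters in sans-serif. We write $[a:b]$ for the integers from $a$ to $b$, and $[n]=[1:n]$. The real inner product is $\langle\cdot,\cdot\rangle$, and $\mathrm{dist}$ is the Hamming distance. Adding a scalar to a load vector adds it to the load of every link.

\subsection{System Model for Networks with Cache-aided Relays and Users}
\label{sub:model}
A \emph{network} consists of a server and a finite directed acyclic graph $(\Vc,\Ec)$ without parallel links. The nodes in $\Vc$ are relays and $\Ksf\ge1$ users, and users have no outgoing links. The server has one link to each of some of the relays, and it can reach every node. All links are error-free and orthogonal.

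The server is not in $\Vc$ and its links are not in $\Ec$. The words connected, path, cycle and tree refer to the undirected version of $(\Vc,\Ec)$, unless we say directed. The links of $\Ec$ that enter and leave node $v$ form the sets $\Ic_v$ and $\Oc_v$. For a user $k$, let $\Ac_k$ be the subgraph of $(\Vc,\Ec)$ formed by all directed paths ending at $k$. For a set of users $\Uc$, let $\Ac_\Uc:=\bigcup_{k\in\Uc}\Ac_k$.

The server holds independent uniform files $F_1,\ldots,F_\Nsf$ of $\Bsf$ bits. In the placement phase, each relay stores at most $\Mr\Bsf$ bits and each user at most $\Mu\Bsf$ bits. These may be arbitrary functions of the library. In the delivery phase, user $k$ requests $F_{d_k}$ and all demands are announced. Each relay sends functions of its cache, its incoming messages and the demands. For every demand vector, all users must decode with error probability tending to zero as $\Bsf\to\infty$.

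The \emph{load} of a link is its largest message length divided by $\Bsf$. A load vector $\Rv$ lists the loads $\Rsf_e$ of the links $e\in\Ec$ and the loads $\Rsf_v$ of the server links. We put $\Rsf_v=0$ if $v$ has no server link.

A network is \emph{$(\Ksf_1,\rsf)$-regular} if it has two hops, every relay is fed by the server and feeds $\Ksf_1$ users, and every user has $\rsf$ relays. We denote the largest loads on its two hops by $\Rsr$ and $\Rru$. As in~\cite{source}, its \emph{coded caching gain} is
\begin{align}
g:=\frac{\Ksf_1(1-\sigma)}{\rsf\,\Rsr},\qquad
\sigma:=\frac{\rsf\Mr+\Mu}{\Nsf}<1.
\label{eq:gain}
\end{align}

\subsection{Lifts}
\label{sub:lifts}
Fix a connected \emph{base network} $\Bc$. A network $\Gc$ is a \emph{lift} of $\Bc$ if there is a map $\pi$ from the nodes and links of $\Gc$ to those of $\Bc$ with the following properties:
\begin{itemize}
\item it preserves the type of each node (user, relay with a server link, or relay without one);
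\item it maps $\Ic_v$ and $\Oc_v$ bijectively onto $\Ic_{\pi(v)}$ and $\Oc_{\pi(v)}$ for every node $v$.
\end{itemize}
Equivalently, each node is replaced by $n$ copies and each link by a perfect matching between the copies of its ends. A lift of a combination network is $(\Ksf_1,\rsf)$-regular. Quantities attached to the nodes and links of $\Bc$, such as loads, are read on $\Gc$ through $\pi$.

Let $\kappa$ be the number of directed paths in $\Bc$, counting single nodes. The directed paths that start or end at a node of a lift correspond one-to-one to those at its image. Hence, in every lift, each of the following is at most $\kappa$: the degree of a node, the number of nodes on a directed path, the number of nodes of $\Ac_k$, the number of links of $\Ac_k$, and the number of users reachable from a node. In particular, routing $\delta\Bsf$ bits from the server to every user adds at most $\kappa\delta$ to any load.

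The \emph{small-memory region} $\Rc(\Bc)$ is the set of load vectors $\Rv$ with the following property. For every $\epsilon>0$ there are a lift of $\Bc$, a number of files $\Nsf$ at least equal to its number of users, and a scheme with $\Mr,\Mu\le\epsilon\Nsf$ whose loads are at most $\Rv+\epsilon$.

\subsection{Cuts and Flows}
\label{sub:cut}
A \emph{cut} for a set of users is a set of links, possibly including server links, that meets every directed path from the server to these users. The next bound is standard; see~\cite{MAN,Ji,ZY}.

\begin{lem}
\label{lem:cut}
Let $\Uc$ be a set of $n\le\Nsf$ users, and let the caches in $\Ac_\Uc$ hold at most $n\rho\Nsf\Bsf$ bits in total. Every cut for $\Uc$ has total load at least $n(1-2n\rho)$. For $n=1$ it has total load at least $1-\rho$.
\end{lem}
\begin{proof}
Take $t=\lfloor\Nsf/n\rfloor\ge\Nsf/(2n)$ demand vectors in which $\Uc$ requests $nt$ different files altogether. The outputs of these users are determined by the caches in $\Ac_\Uc$ and by the $t$ tuples of messages on the cut. If the cut has total load $c$, Fano's inequality gives $nt\le tc+n\rho\Nsf$ as $\Bsf\to\infty$.
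\end{proof}

Given $\Rv$, a \emph{flow serving $\Uc$ at rate $\lambda$} is a choice of numbers $\phi_e\in[0,\Rsf_e]$, $e\in\Ec$, such that at every node
\begin{align}
\Rsf_v+\sum_{e\in\Ic_v}\phi_e-\sum_{e\in\Oc_v}\phi_e\ \ge\ \lambda\,\mathbf 1[v\in\Uc].
\label{eq:flow}
\end{align}
In a finite network, any surplus in~\eqref{eq:flow} can be removed in reverse topological order. So, by the max-flow min-cut theorem, such a flow exists if and only if every cut for every $\Uc'\subseteq\Uc$ has total load at least $\lambda|\Uc'|$. If the loads and $\lambda$ are integers, the flow can be realized by $\lambda$ directed unit paths from the server to each user of $\Uc$.

\section{Lifted Networks with Cache-aided Relays or Users}
\label{sec:main}
Section~\ref{sub:region} introduces the load region, and Section~\ref{sub:scheme} gives a scheme that achieves it. Section~\ref{sub:converse} proves the converse. Sections~\ref{sub:twohop} and~\ref{sub:dec} treat regular two-hop networks and decentralized placement.

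\subsection{Routing on a Tree}
\label{sub:region}
Let $u_v=1$ if $v$ is a user and $u_v=0$ otherwise. Define $\Pc(\Bc)$ as the set of nonnegative load vectors $\Rv$ for which there are numbers $0\le b_e\le a_e\le\Rsf_e$, one pair for each link $e\in\Ec$ of $\Bc$, such that
\begin{align}
\Rsf_v+\sum_{e'\in\Ic_v}a_{e'}-\sum_{e'\in\Oc_v}b_{e'}-u_v\ \ge\ a_e-b_e
\label{eq:LP}
\end{align}
for every node $v$ and every $e\in\Ic_v\cup\Oc_v$.

Imposing $a_e=b_e$ gives the usual routing region of $\Bc$. The region $\Pc(\Bc)$ can be much larger. For instance, suppose that every user has at least two incoming links. Then $a_e=1$ and $b_e=0$ show that the all-one load vector is in $\Pc(\Bc)$, however many users lie downstream of a link.

\begin{lem}
\label{lem:tree}
Let $\Rv\in\Pc(\Bc)$, and let $\Uc$ be a set of users in a lift of $\Bc$ such that $\Ac_\Uc$ is a tree. Then some flow serves $\Uc$ at rate $1$.
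\end{lem}
\begin{proof}
Choose a root of $\Ac_\Uc$. A link $e$ of this tree carries $a_e$ if it points toward the root and $b_e$ if it points away from it. All other links carry zero.

Consider a node $v$ of the tree. All links of $\Ic_v$ belong to the tree. Apart from the link $e$ that joins $v$ to its parent, each incoming link $e'$ carries $a_{e'}$ and each outgoing link $e'$ carries at most $b_{e'}$. The link $e$ carries $b_e$ if it is incoming and $a_e$ if it is outgoing. In both cases the left side of~\eqref{eq:flow} is at least
\[
\Rsf_v+\sum_{e'\in\Ic_v}a_{e'}-\sum_{e'\in\Oc_v}b_{e'}-(a_e-b_e),
\]
which is at least $u_v$ by~\eqref{eq:LP}. At the root the last term is absent, and~\eqref{eq:LP} for any incident link gives the same conclusion.
\end{proof}

\subsection{Proposed Scheme}
\label{sub:scheme}
Lemma~\ref{lem:tree} serves a tree of users by pushing the demand outward from a root. In a finite network this cannot be done for all users at once. The following example shows how caches remove the difficulty.

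\begin{example}[$\rsf=2$, $\Mu=0$]
\label{ex}
View the relays as the vertices of a $\Ksf_1$-regular graph and the users as its edges. In each time slot, relay $h$ receives one symbol $x_h$ and forwards it to all its users. User $\{h,h'\}$ computes $x_h\oplus x_{h'}$.

Suppose that the server adds a packet $f$ to the symbols of all relays in a set $\Xc$. Then $f$ is seen only by the users with exactly one relay in $\Xc$. It does no harm to a user that is idle in this slot. It also does no harm to a user with a relay that caches $f$, since that relay can cancel it. Delete these two kinds of users from the graph. If the user $k$ that wants $f$ now lies in a tree, let $\Xc$ be the part of this tree on one side of $k$. Then $k$ receives $f$ and no other user is disturbed.

If this can be done for every user that is not idle, the server may add all these signals together. Each relay then receives one symbol per slot, where routing would need about $\Ksf_1/2$. We must therefore arrange that users are rarely idle and packets are rarely cached, while the two together always cut out a tree. The freedom that makes this possible is that each user may receive its packets in its own order.
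\end{example}

We now give the scheme for a general base network. Fix $\Rv\in\Pc(\Bc)$, an accuracy $\epsilon\in(0,1)$ and a cache fraction $\mu\in(0,1/2]$.

\paragraph*{Topology}
We need a lift with no short cycles, in which the Hamming distance between node labels grows along paths.

\begin{lem}
\label{lem:lift}
There are integers $c_0,c_1$, depending only on $\Bc$, with the following property. For every $\ell\ge1$ and $\Dsf=c_1\ell$, there is a lift $\Gc$ with at most $c_0^\ell2^{\Dsf}$ nodes, together with labels $\yv_v\in\{\pm1\}^{\Dsf}$ and link colors $\chi(e)\in[\Dsf]$, such that:
\begin{enumerate}
\item[(i)] the labels of the two ends of $e\in\Ec$ differ exactly in coordinate $\chi(e)$;
\item[(ii)] if a connected subgraph contains a node $k$, and $\mathrm{dist}(\yv_v,\yv_k)\le\ell/2$ for all its nodes $v$, then it is a tree.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: removing short cycles.} We follow~\cite{Margulis}. The matrices $\mathbf P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\mathbf Q=\mathbf P^{\top}$ freely generate a free group~\cite{Sanov}. Hence so do the matrices $\mathbf A_i=\mathbf P^i\mathbf Q\mathbf P^{-i}$, where $i$ numbers the links of $\Bc$. Let the integer $\alpha\ge2$ bound the operator norms of all $\mathbf A_i^{\pm1}$, and put $n=\alpha^{2\ell}+2$.

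The lift $\Gc_0$ has the nodes $(v,\mathbf G)$ with $\mathbf G\in SL_2(\mathbb Z_n)$. The $i$-th link $v\to v'$ of $\Bc$ gives the links $(v,\mathbf G)\to(v',\mathbf G\mathbf A_i)$. A cycle with fewer than $2\ell$ links would project to a non-backtracking walk. It would therefore give a nonempty reduced word $\mathbf W$ in the $\mathbf A_i^{\pm1}$, of length less than $2\ell$, with $\mathbf W\equiv\mathbf I$ modulo $n$. The entries of $\mathbf W-\mathbf I$ are smaller than $n$ in absolute value, so $\mathbf W=\mathbf I$, which contradicts freeness. Thus $\Gc_0$ has no such cycle. It has at most $\kappa n^4\le c_0^\ell$ nodes for a suitable $c_0$.

\emph{Step 2: coloring.} Put $c_1=(3c_0\kappa)^4$. Color the links of $\Gc_0$ independently and uniformly from $[\Dsf]$. Along a path with $\ell$ links, call a link a repeat if its color occurred earlier on the path. Given the earlier colors, this has probability at most $\ell/\Dsf=1/c_1$. So the path has at least $\ell/4$ repeats with probability at most $2^\ell c_1^{-\ell/4}$.

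There are at most $(c_0\kappa)^\ell$ such paths, and the union bound gives $(2/3)^\ell<1$. Fix a coloring in which all of them have fewer than $\ell/4$ repeats. On each of them, more than $\ell-2(\ell/4)=\ell/2$ colors occur exactly once.

\emph{Step 3: labels.} The lift $\Gc$ has the nodes $(v,\yv)$, where $v$ is a node of $\Gc_0$ and $\yv\in\{\pm1\}^{\Dsf}$ is the label. A link $v\to v'$ of color $i$ gives the links $(v,\yv)\to(v',\yv')$ of color $i$, where $\yv'$ is $\yv$ with coordinate $i$ negated. This proves (i).

Non-backtracking walks in $\Gc$ project to non-backtracking walks in $\Gc_0$. Hence $\Gc$ has no cycle with fewer than $2\ell$ links, and each of its paths with $\ell$ links projects to a path. By Step~2, the labels at the ends of such a path are at distance more than $\ell/2$. A subgraph as in (ii) therefore contains no path with $\ell$ links starting at $k$, and its breadth-first tree from $k$ has depth at most $\ell-1$. Any further link would close a cycle with at most $2\ell-1$ links. This proves (ii).
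\end{proof}

We use this lift with the parameters
\begin{align}
q&=\lceil3/\epsilon\rceil,\qquad \Lsf=\lceil3\kappa^2/\epsilon\rceil,\qquad
\theta=\min\{\mu,\epsilon/6\}/\kappa^2,\nonumber\\
\ell&=\lceil32c_1\Lsf^2\ln(2/\theta)\rceil .
\label{eq:param}
\end{align}

\paragraph*{Placement phase}
Let $\Sc=[-\Lsf:\Lsf]^{\Dsf}$ and $\Ssf=|\Sc|$. Each file $F_i$ is split into packets $f_{i,\sv}$, $\sv\in\Sc$. A packet consists of $q$ symbols of a field $\mathbb F_{2^w}$, with $w$ chosen below.

An index $\sv\in\Sc$ is \emph{marked for user $k$} if
\begin{align}
|\langle\sv,\yv_v\rangle|>\ell/4\quad\text{for some node $v$ of $\Ac_k$.}
\label{eq:mark}
\end{align}
For a fixed $v$ and a uniform $\sv$, the inner product is a sum of $\Dsf$ independent zero-mean terms in $[-\Lsf,\Lsf]$. By Hoeffding's inequality, its absolute value exceeds $\ell/4$ with probability at most
\[
2\exp\Big(-\frac{(\ell/4)^2}{2\Dsf\Lsf^2}\Big)
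=2\exp\Big(-\frac{\ell}{32c_1\Lsf^2}\Big)\le\theta .
\]
So at most a fraction $\kappa\theta$ of the indices is marked for any user. There are two versions of the placement.
\begin{itemize}
\item \emph{User caches.} User $k$ stores $f_{i,\sv}$ for all $i$ and all $\sv$ marked for $k$.
\item \emph{Relay caches.} Relay $h$ stores $f_{i,\sv}$ for all $i$ and all $\sv$ marked for some user to which $h$ has a link.
\end{itemize}
In either version a cache holds at most a fraction $\kappa^2\theta\le\mu$ of the library.

\paragraph*{Delivery phase}
There is one time slot for each $\zv\in\Sc$. In slot $\zv$, user $k$ is assigned the packet of $F_{d_k}$ with index
\begin{align}
\sv_k(\zv):=\zv+\yv_k\pmod{2\Lsf+1},
\label{eq:shift}
\end{align}
where each coordinate is reduced into $[-\Lsf:\Lsf]$. For each user this is a bijection between slots and packets. User $k$ is \emph{active} in slot $\zv$ if
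\begin{enumerate}
\item[(A1)] $|z_{\chi(e)}|<\Lsf$ for every link $e$ of $\Ac_k$, and
\item[(A2)] neither $\zv$ nor $\sv_k(\zv)$ is marked for $k$.
\end{enumerate}
Otherwise it is \emph{idle}. The fraction of slots in which a given user is idle is at most
\begin{align}
\delta:=\frac{2\kappa}{2\Lsf+1}+2\kappa\theta\le\frac{2\epsilon}{3\kappa}.
\label{eq:idle}
\end{align}
The packets assigned to idle users are sent separately by routing.

Now let $k$ be active in slot $\zv$. Call a user $j$ \emph{exposed} to $(k,\zv)$ if $j$ is active in slot $\zv$ and $\sv_k(\zv)$ is not marked for $j$. By (A2), $k$ itself is exposed. Form the union of the graphs $\Ac_j$ over all exposed users $j$, and take its connected component containing $k$. The exposed users in this component form the \emph{cluster} $\Cc(k,\zv)$. Each $\Ac_j$ is connected, so the component equals $\Ac_{\Cc(k,\zv)}$, and it shares no node with $\Ac_j$ for any exposed $j$ outside the cluster.

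\begin{lem}
\label{lem:cluster}
The graph $\Ac_{\Cc(k,\zv)}$ is a tree.
\end{lem}
\begin{proof}
Write $\sv=\sv_k(\zv)$ and let $v$ be a node of this graph. It lies in $\Ac_j$ for an exposed user $j$, and neither $\zv$ nor $\sv$ is marked for $j$. Hence
\begin{align}
|\langle\zv,\yv_v\rangle|\le\ell/4,\qquad|\langle\sv,\yv_v\rangle|\le\ell/4 .
\label{eq:two}
\end{align}
This applies in particular to $v=k$.

The node $v$ is joined to $k$ by links that satisfy (A1). By Lemma~\ref{lem:lift}(i), every coordinate $i$ in which $\yv_v$ and $\yv_k$ differ therefore has $|z_i|<\Lsf$. No reduction takes place in~\eqref{eq:shift} in such a coordinate, so $s_i-z_i=y_{k,i}$. Also $y_{k,i}-y_{v,i}=2y_{k,i}$ there. It follows that
\[
2\,\mathrm{dist}(\yv_k,\yv_v)=\langle\sv-\zv,\ \yv_k-\yv_v\rangle\le\ell,
\]
where the inequality comes from expanding the inner product into four terms and using~\eqref{eq:two}. Lemma~\ref{lem:lift}(ii) completes the proof.
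\end{proof}

We next fix one linear network code for all slots. In a slot, a link of nominal load $\Rsf_e$ carries $\lceil q\Rsf_e\rceil$ symbols, and likewise for the server links. Let $\xv$ collect the symbols on all server links. Every relay sends linear combinations of its incoming symbols. Every user $j$ forms $q$ linear combinations of its incoming symbols, which we write as $\Tm_j\xv$. The matrix $\Tm_j$ is zero in the columns of the server links that do not enter $\Ac_j$.

\begin{lem}
\label{lem:code}
If $2^w>\kappa q\Ksf^2\Ssf$, the coefficients can be chosen so that, for every cluster $\Cc$, the matrix obtained by stacking $(\Tm_j:j\in\Cc)$ has full row rank.
\end{lem}
\begin{proof}
We use the algebraic argument of~\cite{KM}. Treat the coefficients as indeterminates. The entries of $\Tm_j$ are then polynomials of degree at most $\kappa$.

Fix a cluster $\Cc$. By Lemmas~\ref{lem:tree} and~\ref{lem:cluster}, the rounded capacities support a flow serving $\Cc$ at rate $q$. Hence they support $q$ unit paths to each of its users. When the coefficients are set to forward symbols along these paths, some maximal square submatrix of the stacked matrix is a permutation matrix. Its determinant is thus a nonzero polynomial over $\mathbb F_2$, of degree at most $\kappa q\Ksf$.

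There are at most $\Ksf\Ssf$ clusters. The product of their polynomials is nonzero and has degree less than $2^w$, so it is nonzero at some point over $\mathbb F_{2^w}$.
\end{proof}

Take the least such $w$. For each user $k$ active in slot $\zv$, Lemma~\ref{lem:code} gives a matrix $\Vm_{k,\zv}$ with $q$ columns such that $\Tm_k\Vm_{k,\zv}=\mathbf I$ and $\Tm_j\Vm_{k,\zv}=\mathbf 0$ for all other $j\in\Cc(k,\zv)$. These equations involve only the rows of $\Vm_{k,\zv}$ that correspond to server links entering $\Ac_{\Cc(k,\zv)}$. We set all other rows to zero. For an exposed user $j$ outside the cluster, $\Ac_j$ is disjoint from $\Ac_{\Cc(k,\zv)}$, so $\Tm_j\Vm_{k,\zv}=\mathbf 0$ as well. Thus
\begin{align}
\Tm_j\Vm_{k,\zv}=\mathbf 0\quad\text{for every $j\ne k$ exposed to $(k,\zv)$.}
\label{eq:zf}
\end{align}
In slot $\zv$ the server sends
\begin{align}
\xv_\zv=\sum_{k\text{ active in }\zv}\Vm_{k,\zv}\,f_{d_k,\sv_k(\zv)} .
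\label{eq:signal}
\end{align}
By~\eqref{eq:zf}, an active user $j$ obtains
\begin{align}
\Tm_j\xv_\zv=f_{d_j,\sv_j(\zv)}+\!\!\sum_{\substack{k\text{ active in }\zv\\ \sv_k(\zv)\text{ marked for }j}}\!\!\Tm_j\Vm_{k,\zv}\,f_{d_k,\sv_k(\zv)} .
\label{eq:received}
\end{align}
With user caches, $j$ knows every packet in the sum and subtracts it.

With relay caches, every relay that has a link to $j$ knows these packets. The message on that link is a known linear function of the packets in~\eqref{eq:signal}. Before sending it, the relay subtracts the contribution of the packets whose index is marked for $j$. The length of the message is unchanged, and no other node is affected because $j$ has no outgoing link. User $j$ then obtains exactly $f_{d_j,\sv_j(\zv)}$.

In both versions, every user recovers all packets of its file, for every demand vector.

\paragraph*{Link loads}
A file has $q\Ssf$ symbols. The $\Ssf$ slots cause a load $\lceil q\Rsf_e\rceil/q\le\Rsf_e+\epsilon/3$ on link $e$, and likewise on the server links. By~\eqref{eq:idle}, the routed packets add at most $\kappa\delta\le2\epsilon/3$. So the loads are at most $\Rv+\epsilon$.

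For fixed $\Bc$ and $\epsilon$, \eqref{eq:param} gives $\ell=O(\log(1/\mu))$. The number of nodes, the number of packets $\Ssf=(2\Lsf+1)^{c_1\ell}$ and the file size $qw\Ssf$ are all $e^{O(\ell)}$. Neither the lift nor the placement depends on $\Rv$. We have proved the following.

\begin{thm}
\label{thm:ach}
For every connected base network $\Bc$ and $\epsilon\in(0,1)$, there is a constant $C$ with the following property. For every $\mu\in(0,1/2]$ there is a lift of $\Bc$ with at most $\mu^{-C}$ nodes on which, for every $\Rv\in\Pc(\Bc)$ and every $\Nsf$, the loads $\Rv+\epsilon$ are achievable with
\[
(\Mr,\Mu)=(\mu\Nsf,0),
\]
and also with $(\Mr,\Mu)=(0,\mu\Nsf)$. The schemes are linear, have uncoded placement and zero error, and need a file size of at most $\mu^{-C}$ bits. In the first case only the relays that have a link to a user store anything.
\end{thm}

\begin{rem}
The polynomial growth of the network is unavoidable. Apply Lemma~\ref{lem:cut} to all users of a $(\Ksf_1,\rsf)$-regular network with $\Nsf\ge\Ksf$. It gives $\Rsr\ge(\Ksf_1/\rsf)(1-2\Ksf\sigma)$. A gain bounded away from one therefore needs $\Ksf=\Omega(1/\sigma)$ users. We have not optimized the exponent $C$.
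\end{rem}

\subsection{Converse}
\label{sub:converse}
No scheme on any lift does better in the small-memory limit.

\begin{thm}
\label{thm:region}
For every connected base network, $\Rc(\Bc)=\Pc(\Bc)$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:ach} gives $\Pc(\Bc)\subseteq\Rc(\Bc)$. For the other inclusion, let $\Rv\in\Rc(\Bc)$.

Let $\Tc$ be the universal cover of $\Bc$. Its nodes are the non-backtracking walks in $\Bc$ from a fixed node, and it inherits node types, link directions and loads from $\Bc$. It is a tree, in general infinite. By lifting walks, we obtain for every lift $\Gc$ a map $p:\Tc\to\Gc$ that commutes with the projections to $\Bc$ and is bijective on the incoming and on the outgoing links of each node.

\emph{Step 1: a flow on $\Tc$.} Enumerate the users of $\Tc$. For $m>2\kappa$, let $\Uc_m$ consist of the first $m$ of them, or of all of them if there are fewer. Take a lift $\Gc$ and a scheme from the definition of $\Rc(\Bc)$, with $\epsilon=1/m^2$.

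A subset of $p(\Uc_m)$ has $n\le\min\{m,\Nsf\}$ users, and Lemma~\ref{lem:cut} applies to it with $\rho=\kappa/m^2$. Under the loads $\Rv+1/m^2$, every cut for this subset thus has total load at least $n(1-2\kappa/m)$. By Section~\ref{sub:cut}, some flow in $\Gc$ serves $p(\Uc_m)$ at rate $1-2\kappa/m$ under these loads. Composing this flow with $p$ gives a flow on $\Tc$ that serves $\Uc_m$ at the same rate, because~\eqref{eq:flow} involves only the links at one node.

These flows are uniformly bounded and $\Tc$ has countably many links. So a subsequence converges on every link as $m\to\infty$. The limit $\phi$ respects the loads $\Rv$ and serves all users of $\Tc$ at rate $1$.

\emph{Step 2: the linear program.} For a link $e$ of $\Bc$, let $a_e$ and $b_e$ be the supremum and the infimum of $\phi$ over the copies of $e$ in $\Tc$. Then $0\le b_e\le a_e\le\Rsf_e$.

Let $e\in\Oc_v$ and let $\tilde e$ be a copy of $e$. Inequality~\eqref{eq:flow} at the tail of $\tilde e$ gives
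\[
\phi_{\tilde e}\le\Rsf_v+\sum_{e'\in\Ic_v}a_{e'}-\sum_{e'\in\Oc_v\setminus\{e\}}b_{e'}-u_v .
\]
Taking the supremum over $\tilde e$ gives~\eqref{eq:LP}. If instead $e\in\Ic_v$, then~\eqref{eq:flow} at the head of $\tilde e$ gives
\[
\phi_{\tilde e}\ge u_v-\Rsf_v-\sum_{e'\in\Ic_v\setminus\{e\}}a_{e'}+\sum_{e'\in\Oc_v}b_{e'} .
\]
Taking the infimum again gives~\eqref{eq:LP}. Hence $\Rv\in\Pc(\Bc)$.
\end{proof}

The assignment in Lemma~\ref{lem:tree} also works on the infinite tree $\Tc$. Together with Step~2, this shows that $\Pc(\Bc)$ is exactly the set of loads under which all users of $\Tc$ can be served by routing.

\subsection{Regular Two-hop Networks}
\label{sub:twohop}
We return to the setting of~\cite{source}, and now allow every topology with the given degrees. For fixed fractions $\Mr/\Nsf$ and $\Mu/\Nsf$, let $\Rsf^\star$ be the infimum of $\Rsr$ over all $(\Ksf_1,\rsf)$-regular networks, all $\Nsf\ge\Ksf$ and all schemes, with no limit on $\Rru$. Recall $\sigma$ from~\eqref{eq:gain}.

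\begin{thm}
\label{thm:twohop}
Let $\Ksf_1,\rsf\ge2$, and put $\gamma=(\rsf-1)(\Ksf_1-1)-1$.
\begin{enumerate}
\item[(a)] A pair $(\Rsr,\Rru)$ can be approached on $(\Ksf_1,\rsf)$-regular networks with $\Nsf\ge\Ksf$ and $\sigma\to0$ if and only if
\begin{align}
&\Rru\ge\frac1\rsf,\qquad\Rsr\ge\frac1{\rsf-1},\nonumber\\
&\Rsr+\gamma\,\Rru\ge\Ksf_1-1 .
\label{eq:twohop}
\end{align}
\item[(b)] If $\sigma=0$, then $\Rsf^\star=\Ksf_1/\rsf$. If $0<\sigma<1$, then
\begin{align}
\max\Big\{\frac{1-\sigma}{\rsf},\frac{1-4\sqrt\sigma}{\rsf-1}\Big\}\le\Rsf^\star\le\frac{1-\sigma}{\rsf-1}.
\label{eq:allmem}
\end{align}
\end{enumerate}
The achievability statements hold already on the lifts of any prescribed connected $(\Ksf_1,\rsf)$-regular network, such as a combination network.
\end{thm}
\begin{proof}
(a) Fix a connected regular network $\Bc$. Its universal cover is the tree with degrees $\Ksf_1$ and $\rsf$. This tree maps to every $(\Ksf_1,\rsf)$-regular network, bijectively on the links at each node. Since the loads are constant on each hop, the proof of Theorem~\ref{thm:region} applies to all these networks. So a pair can be approached if and only if the corresponding load vector is in $\Pc(\Bc)$.

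Let $a$ and $b$ be the averages of $a_e$ and $b_e$. Average~\eqref{eq:LP} over all links, once at their relay ends and once at their user ends. This gives
\begin{align}
&0\le b\le a\le\Rru,\qquad(\rsf-1)a+b\ge1,\nonumber\\
&\Rsr\ge a+(\Ksf_1-1)b .
\label{eq:ab}
\end{align}
Conversely, constants $a,b$ satisfying~\eqref{eq:ab} solve~\eqref{eq:LP}.

From~\eqref{eq:ab} we get $\rsf\Rru\ge\rsf a\ge1$ and $\Rsr\ge a+b\ge1/(\rsf-1)$. Substituting $b\ge1-(\rsf-1)a$ gives $\Rsr\ge\Ksf_1-1-\gamma a$, and $\gamma\ge0$. This proves~\eqref{eq:twohop}. If~\eqref{eq:twohop} holds, then $a=\min\{\Rru,1/(\rsf-1)\}$ and $b=1-(\rsf-1)a$ satisfy~\eqref{eq:ab}.

(b) For $\sigma=0$, routing achieves $\Ksf_1/\rsf$, and Lemma~\ref{lem:cut} applied to all users shows that this is optimal.

For the upper bound in~\eqref{eq:allmem}, set aside a small memory $\mu\Nsf$ at the relays, or at the users if $\Mr=0$. Use the remaining memory as in~\cite{ZY}. One part of each file is stored by every user. A second part is encoded with an MDS code of dimension $\rsf$, and each relay stores one coded symbol of it. Neither part needs the server. The part left over is at most a fraction $1-\sigma+\rsf\mu$ of the file. Deliver it by Theorem~\ref{thm:ach}, with both nominal loads equal to $1/(\rsf-1)$. Then let $\mu$ and $\epsilon$ tend to zero.

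The first lower bound is Lemma~\ref{lem:cut} for one user and the server links of its $\rsf$ relays. For the second we may assume $\sigma\le1/16$. Put $n=\lceil1/\sqrt{2\sigma}\rceil$. If some component of the network has at least $n$ users, choose $n$ users one at a time, each after the first sharing a relay with an earlier one. They have at most $(\rsf-1)n+1$ relays. Otherwise choose all users of one component. They have $\rsf/\Ksf_1\le\rsf-1$ relays per user.

In both cases we have at most $n$ users, with at most $\rsf-1+1/n$ relays per user. Lemma~\ref{lem:cut} for the server links of these relays gives
\[
\Rsr\ge\frac{1-2n\sigma}{\rsf-1+1/n}\ge\frac{1-2n\sigma-1/n}{\rsf-1}.
\]
Finally, $2n\sigma+1/n\le2\sqrt{2\sigma}+2\sigma\le4\sqrt\sigma$.
\end{proof}

\begin{rem}
By~\eqref{eq:gain} and~\eqref{eq:allmem}, every gain $g<(1-1/\rsf)\Ksf_1$ is attained on some topology for every $\sigma\in(0,1)$. A gain $g>(1-1/\rsf)\Ksf_1$ requires
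\[
\sigma\ge\frac1{16}\Big(1-\frac{(\rsf-1)\Ksf_1}{\rsf g}\Big)^2
\]
on every regular topology with $\Nsf\ge\Ksf$.
\end{rem}

\begin{rem}
The region~\eqref{eq:twohop} has the corner points $(\Ksf_1/\rsf,1/\rsf)$ and $(1/(\rsf-1),1/(\rsf-1))$. The first is routing. Thus, for $(\Ksf_1,\rsf)\ne(2,2)$, the increase of the second-hop load observed in~\cite{source} is necessary for any gain in the small-memory limit. An increase by the factor $\rsf/(\rsf-1)$ already gives the full gain.
\end{rem}

\subsection{Decentralized Placement}
\label{sub:dec}
The placement of Section~\ref{sub:scheme} uses the node labels. This can be avoided, because the required side information is small enough to be sent during delivery.

\begin{thm}
\label{thm:dec}
Let $\Mr=0$ and $0<\mu<1$. Suppose that each user independently stores a uniformly random fraction $\mu$ of the bits of every file. For every connected $\Bc$ and $\epsilon\in(0,1)$, there is a lift on which the loads $(1-\mu)\Rv+\epsilon$ are achievable for every $\Rv\in\Pc(\Bc)$ and every $\Nsf$, with probability tending to one as $\Bsf\to\infty$.
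\end{thm}
\begin{proof}
Take the lift of Theorem~\ref{thm:ach} for accuracy $\epsilon/2$ and cache fraction $\mu'=\epsilon\mu/(3\kappa)$. Let $F_{i,\Wc}$ be the bits of $F_i$ stored by exactly the users in $\Wc$. As in~\cite{dMAN}, form the messages
\[
W_\Jc=\bigoplus_{k\in\Jc}F_{d_k,\Jc\setminus\{k\}}
\]
for all nonempty sets of users $\Jc$. With high probability, $W_\Jc$ can be padded to the length $(\mu^{|\Jc|-1}(1-\mu)^{\Ksf-|\Jc|+1}+o(1))\Bsf$. User $k$ can decode from the messages with $k\in\Jc$, which have total length $(1-\mu+o(1))\Bsf$. All messages together have length at most $(1/\mu+o(1))\Bsf$.

Split each $W_\Jc$ into equal pieces indexed by $\Sc$. Give user $k$ a virtual file, whose packet $\sv$ is the concatenation of the pieces with index $\sv$ of the messages with $k\in\Jc$. First route to each user $j$ the pieces, of all messages, whose index is marked for $j$. This adds at most $\kappa\mu'/\mu+o(1)=\epsilon/3+o(1)$ to any load.

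User $j$ now knows every packet of every virtual file whose index is marked for $j$. So the user-cache version of the scheme delivers the virtual files, with loads at most $(1-\mu+o(1))(\Rv+\epsilon/2)$.
\end{proof}

\section{Numerical Comparisons and Conclusions}
Table~\ref{tab} takes several combination networks as base networks and lets the cache fraction tend to zero. On the base network itself, the optimal server load tends to $\Ksf_1/\rsf$ by Lemma~\ref{lem:cut}. On its best lifts, it tends to $1/(\rsf-1)$. The last column gives the user memory that the scheme of~\cite{ZY} needs for the same gain.

\begin{table}[h]
\centering
\caption{Server load and gain in the small-memory limit}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$(\Hsf,\rsf)$ & $\Ksf_1$ & Base & Lifts & Gain & $\Mu/\Nsf$ in~\cite{ZY}\\
\midrule
$(5,2)$ & $4$ & $2$ & $1$ & $2$ & $1/4$\\
$(5,3)$ & $6$ & $2$ & $1/2$ & $4$ & $1/2$\\
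$(10,3)$ & $36$ & $12$ & $1/2$ & $24$ & $23/36$\\
$(9,4)$ & $56$ & $14$ & $1/3$ & $42$ & $41/56$\\
\bottomrule
\end{tabular}
\end{table}

The second row is the network used in the examples of~\cite{source}. There, the gain $3$ is obtained with $\Mu/\Nsf=1/4$, or with $(\Mr,\Mu)/\Nsf=(5/24,1/24)$. On suitable lifts, every gain below $4$ is obtained with cacheless users and arbitrarily small relay caches. The comparison is asymptotic, since the lifts given by our proof are very large.

In summary, arbitrarily small caches let a suitably wired finite network operate at the routing loads of its infinite covering tree, and nothing better is possible in this limit. Three questions remain open: whether large girth alone is enough, as in a random lift; how small the exponent in Theorem~\ref{thm:ach} can be; and where $\Rsf^\star$ lies within~\eqref{eq:allmem} when the memory does not vanish.

\end{document}
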